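# BEYOND CONVEXITY: A ONE-THRESHOLD PROOF OF THE ROC COMPRESSION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Membership attacks often compress their measurements before testing. The central theorem behind the PaFMIA attack says that compression preserves the optimal ROC curve exactly when it preserves the likelihood ratio. This note proves the full theorem by constructing one test. Threshold the compressed likelihood ratio, then add the missed points whose full likelihood ratio exceeds the threshold. A single line shows that the enlarged test beats every compressed test at its false-positive rate. The proof uses no convexity and no existence or uniqueness theorem for optimal tests. It also bounds the lost power from below and locates an operating point where the loss occurs.

## 1 INTRODUCTION

A membership attack decides whether an example belongs to a model's training set. Anonymous (2027), called *the source* below, argues that attacks on denoising models should keep band energies rather than only their weighted sum. Its justification is Proposition A1: a summary preserves optimal power at every false-positive rate (FPR) if and only if it determines the likelihood ratio.

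The source labels no result as a theorem. I take Proposition A1 as its main theorem because it is the first mathematical claim of the abstract and underlies both compression regimes, Propositions B1–B2.

The statement is a form of a classical characterization of sufficiency (Pfanzagl, 1974). The proofs I know start from equal optimal performance and recover the likelihood ratio, through either a strictly convex functional or the level sets of optimal tests. This suggests a question: **when a summary loses the likelihood ratio, can one simply write down a better test?**

One can, and the test need not be optimal. This note makes three contributions:

1. **Proof.** One threshold and one pointwise inequality establish the hard direction of Proposition A1, on any measurable space.
2. **Quantitative form.** The same inequality bounds the lost power and recovers the source's criterion at a prescribed FPR.
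3. **Rectified flow.** The source's model-specific results, Propositions C1–C2, receive a shorter joint proof. This simplification is more modest.

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 TESTS AND OPTIMAL POWER

Let $P_0$ and $P_1$ be the nonmember and member laws of an observation $X$. Assume $P_1\ll P_0$ and put $\Lambda=dP_1/dP_0$. A *test* is a measurable function $\varphi$ with values in $[0,1]$. Its FPR is $\mathbb E_0\varphi$ and its power is $\mathbb E_1\varphi$.

Given a measurable summary $C=C(X)$, call a test *compressed* if it is $C$-measurable. The two ROC envelopes are

$$
\beta_X(\alpha)=\sup_{\mathbb E_0\varphi\le\alpha}\mathbb E_1\varphi,
\qquad
\beta_C(\alpha)=\sup_{\substack{\mathbb E_0\psi\le\alpha\\ \psi\text{ compressed}}}\mathbb E_1\psi .
\tag{1}
$$

### 2.2 THE COMPRESSED LIKELIHOOD RATIO

Let $M=\mathbb E_0[\Lambda\mid C]$, and take finite nonnegative versions of $\Lambda$ and $M$. By the definition of conditional expectation,

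$$
\mathbb E_1\psi=\mathbb E_0[M\psi]\qquad\text{for every compressed test }\psi.
\tag{2}
$$

Moreover, $\Lambda$ is $C$-measurable modulo $P_0$-null sets exactly when $\Lambda=M$ holds $P_0$-almost surely.

## 3 EXHIBITING AND MEASURING LOST POWER

### 3.1 ENLARGING A COMPRESSED TEST

If compression changes the likelihood ratio, it underestimates it somewhere, since $M$ and $\Lambda$ have equal means. Choose a threshold $c$ between them on a set of positive probability, and put

$$
B=\{M>c\},\qquad S=\{M\le c<\Lambda\}.
\tag{3}
$$

Start from the test $\mathbf 1_B$ and allow an additional FPR of $P_0(S)$. A compressed test gains at most $cP_0(S)$ in power from this allowance. Adding $S$ gains $P_1(S)$, which is larger. Thus, at $\alpha=P_0(B\cup S)$,

$$
\beta_C(\alpha)\le P_1(B)+cP_0(S)<P_1(B)+P_1(S)\le\beta_X(\alpha).
\tag{4}
$$

Appendix A.1 gives the formal statement and complete proof.

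### 3.2 WHERE THE LOSS OCCURS

The loss in (4) is at least $\mathbb E_0[(\Lambda-c)\mathbf 1_S]$, and it occurs at an FPR below $1/c$ (Appendix A.2). For example, if $P_0(M\le100<\Lambda)>0$, compression strictly reduces optimal power at some FPR below 1%.

### 3.3 FREQUENCY-DEPENDENT RESPONSES IN RECTIFIED FLOW

In the source's linear rectified-flow model, the expected membership gap is positive at every interior path position. Its limiting profile has one peak, which moves earlier as the data variance grows. Profiles of unequal variances are nonproportional on every pair of distinct interior positions. Appendix A.3 obtains these facts from one Gaussian integration by parts and one logarithmic derivative.

## 4 COMPARISONS AND EXAMPLES

### 4.1 WHAT THE PROOF REMOVES

All the routes below treat the same hard direction. Table 1 lists their steps.

Table 1: Steps linking equality of envelopes to measurability of $\Lambda$.

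| Route | Steps |
|---|---|
| Convexity (the source) | Construct optimal randomized tests; pass to hinge expectations; integrate these into a strictly convex function; analyze equality in Jensen's inequality; return to an FPR. |
| Level sets (classical) | At each threshold, obtain a compressed test attaining the full optimum; identify it through the equality case of the Neyman–Pearson lemma; rebuild $\Lambda$ from countably many level sets. |
| **Enlargement (this note)** | Choose one threshold; compare compressed tests with $\mathbf 1_B$. |

The level-set route is the simplest earlier proof I know. Choosing a rational $c$ in (3) is the counterpart of its last step. Its attainment and equality-case steps are replaced by the inequality $(M-c)(\psi-\mathbf 1_B)\le0$. The only fact needed about $\beta_X$ is that it is at least the power of any feasible test, so the uncompressed testing problem is never solved.

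### 4.2 TWO FOUR-POINT EXAMPLES

In both examples, $P_0$ is uniform on $\{1,2,3,4\}$ and $c=1$.

**The bounds can be exact.** The source takes $\Lambda=(1/4,3/4,5/4,7/4)$ and merges points 2 and 3. Then $B=\{4\}$, $S=\{3\}$ and $\alpha=1/2$. Equation (4) gives $\beta_C(1/2)\le11/16$ and $\beta_X(1/2)\ge3/4$. These are the exact powers.

**The enlarged test can be suboptimal.** Take $\Lambda=(0,1/2,5/4,9/4)$, and merge $\{1,4\}$ and $\{2,3\}$. Then $B=\{1,4\}$, $S=\{3\}$ and $\alpha=3/4$. The enlarged test has power $7/8$, below the optimum of $1$. It still exceeds the compressed upper bound of $13/16$.

## 5 RELATED WORK

**Sufficiency through testing.** The characterization itself is not new. Its background includes Blackwell (1953), Bahadur (1955) and Pérez (1957). The closest result is Pfanzagl (1974); see also Strasser (1985). Jenčová (2008) states Pfanzagl's theorem and uses the Neyman–Pearson equality case in a quantum setting. Van Luijk & Wilming (2026) show that Neyman–Pearson tests generate the minimal sufficient algebra of a pair of finite-dimensional quantum states.

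**Sufficiency through divergences.** The convexity route goes back to Kullback & Leibler (1951). Liese (2012) connects divergences and sufficiency through integral representations of convex functions. Sayer & Williamson (2026) study the data-processing gap through Bregman divergences. The source's proof belongs to this family.

**Borrowed ingredients.** The pointwise inequality used here is that of Neyman & Pearson (1933). The symmetric-difference identity in Appendix A.2 is the familiar excess-risk formula for classification (Devroye et al., 1996). Gaussian integration by parts is Stein's identity (Stein, 1981). The linear model, its formulas and the substitution $r=t/(1-t)$ come from the source, which builds on Sesmat et al. (2026). What this note adds is the comparison test $\mathbf 1_{B\cup S}$ and the shorter arguments.

## 6 DISCUSSION

Simplicity is measured here by the steps a reader must check. The saving is large relative to the source's proof and smaller relative to the already short level-set proof. My account of the latter rests on recollection and on Jenčová's treatment, rather than on Pfanzagl's original text. I know of no earlier use of the enlarged test for this theorem, although so elementary a device may have been noticed before.

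The theorem concerns optimal tests of a fixed observation and gives no guarantee for a fitted classifier. The source's separate Gaussian and query-allocation calculations are not revisited.

## 7 CONCLUSION

A summary that loses the likelihood ratio places some strong evidence at or below a threshold that it should exceed. Restoring those points beats every compressed test at the resulting FPR, which proves the hard direction of the ROC compression theorem.

## A MATHEMATICAL ANALYSIS

Propositions carry the source's labels. No result of the source is used in their proofs.

### A.1 COMPRESSION AND OPTIMAL TESTING

**Proposition A1 (ROC compression theorem).** Let $P_1\ll P_0$ be probability measures on any measurable space, let $\Lambda=dP_1/dP_0$, and let $C$ be a measurable summary. Then $\beta_X(\alpha)\ge\beta_C(\alpha)$ for all $\alpha\in[0,1]$. The envelopes coincide if and only if $\Lambda$ is $C$-measurable modulo $P_0$-null sets. If it is not, then $\beta_X(\alpha)>\beta_C(\alpha)$ for some $\alpha\in(0,1)$.

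*Proof.* The first supremum in (1) ranges over a larger class, so $\beta_X\ge\beta_C$. Put $M=\mathbb E_0[\Lambda\mid C]$.

Suppose $\Lambda=M$ almost surely. For any test $\varphi$, the compressed test $\mathbb E_0[\varphi\mid C]$ has the same FPR. Its power is $\mathbb E_0[M\,\mathbb E_0[\varphi\mid C]]=\mathbb E_0[M\varphi]=\mathbb E_1\varphi$. Hence the envelopes coincide.

Otherwise $P_0(M<\Lambda)>0$, because $\mathbb E_0M=\mathbb E_0\Lambda$. So for some rational $c>0$, the event $S=\{M\le c<\Lambda\}$ has $P_0(S)>0$. Let $B=\{M>c\}$, which is disjoint from $S$, and let $\alpha=P_0(B)+P_0(S)$.

Take any compressed test $\psi$ with $\mathbb E_0\psi\le\alpha$. Pointwise, $(M-c)(\psi-\mathbf 1_B)\le0$. Together with (2), this gives

$$
\mathbb E_1\psi-P_1(B)=\mathbb E_0[M(\psi-\mathbf 1_B)]\le c\,\mathbb E_0[\psi-\mathbf 1_B]\le cP_0(S).
\tag{5}
$$

Since $\Lambda>c$ on $S$, we have $cP_0(S)<P_1(S)$. Taking the supremum over $\psi$ yields

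$$
\beta_C(\alpha)\le P_1(B)+cP_0(S)<P_1(B\cup S)\le\beta_X(\alpha).
$$

Finally, $\alpha\ge P_0(S)>0$, and $\alpha<1$ because $\beta_C(1)=1$. □

### A.2 SIZE AND LOCATION OF THE LOSS

**Corollary A1.1.** Work in the setting of Proposition A1. Fix $c\ge0$, and define $B$ and $S$ by (3).

(i) If $c>0$ and $P_0(S)>0$, then $\alpha=P_0(B\cup S)$ satisfies $0<\alpha<\min(1,1/c)$, and

$$
\beta_X(\alpha)-\beta_C(\alpha)\ge\mathbb E_0[(\Lambda-c)\mathbf 1_S]>0.
$$

(ii) If $A=\{\Lambda>c\}$ and $\alpha=P_0(A)$, then

$$
\beta_X(\alpha)-\beta_C(\alpha)\ge\mathbb E_0\big[|\Lambda-c|\,\mathbf 1_{A\triangle B}\big].
$$

In particular, the loss at this $\alpha$ is positive if $P_0(\Lambda=c)=0$ and $A$ is not $C$-measurable modulo null sets. This is the source's criterion at a prescribed FPR.

*Proof.* For any event $F$ with $P_0(F)=\alpha$, the first two steps of (5) give $\beta_C(\alpha)\le P_1(B)+c\{\alpha-P_0(B)\}$. Since $\beta_X(\alpha)\ge P_1(F)$,

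$$
\beta_X(\alpha)-\beta_C(\alpha)\ge\mathbb E_0[(\Lambda-c)(\mathbf 1_F-\mathbf 1_B)].
$$

The choices $F=B\cup S$ and $F=A$ give the two bounds.

In (i), $0<\alpha<1$ follows as before. Adding $cP_0(B)\le P_1(B)$ and $cP_0(S)<P_1(S)$ gives $c\alpha<1$. In (ii), the additional hypotheses give $P_0(A\triangle B)>0$ and $|\Lambda-c|>0$ almost surely. □

### A.3 THE LINEAR RECTIFIED-FLOW MODEL

Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\lambda)$ training data and let $Z\sim\mathcal N(0,b)$ be fresh noise, where $n\ge1$ and $\lambda,b>0$. For $t\in[0,1]$, write $a=1-t$ and $s=n^{-1}\sum_iX_i^2$. On data $X$ with second moment $u$, predicting $X-Z$ by $w(tX+aZ)$ has mean squared error

$$
R(w;u)=(tw-1)^2u+(aw+1)^2b.
$$

Let $\widehat w$ minimize $R(\cdot\,;s)$. The expected nonmember–member gap is $\Delta_n(t)=\mathbb E[R(\widehat w;\lambda)-R(\widehat w;s)]$.

**Propositions C1–C2 (Gap and limiting profile).** The gap vanishes at $t=0$ and $t=1$. For fixed $0<t<1$,

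$$
\Delta_n(t)=\frac{4\lambda b^2t^2a^2}{n}\,\mathbb E\!\left[\frac{s}{(t^2s+a^2b)^3}\right]>0,
\qquad
n\Delta_n(t)\longrightarrow H_{\lambda,b}(t)=\frac{4\lambda^2b^2t^2a^2}{(t^2\lambda+a^2b)^3}.
\tag{6}
$$

The profile $H_{\lambda,1}$ has a unique maximizer $t^*=r^*/(1+r^*)$, where $r^*$ is the positive root of $1+2r-2\lambda r^2-\lambda r^3$. This maximizer is strictly decreasing in $\lambda$. For $\lambda_1\ne\lambda_2$ and distinct $t_1,t_2\in(0,1)$, the matrix $(H_{\lambda_j,1}(t_i))_{i,j=1}^2$ has rank two.

*Proof.* Almost surely $s>0$, and minimizing the quadratic gives $\widehat w=(ts-ab)/(t^2s+a^2b)$. Therefore

$$
\Delta_n(t)=\mathbb E[(\lambda-s)f(s)],\qquad f(s)=(t\widehat w-1)^2=\frac{a^2b^2}{(t^2s+a^2b)^2}.
$$

At either endpoint $f$ is constant, so the gap is zero.

For interior $t$, both $f(s)$ and $sf'(s)$ are bounded and continuous on $[0,\infty)$. Gaussian integration by parts states that $\mathbb E[X_ig]=\lambda\mathbb E[\partial_ig]$ for a continuously differentiable $g(X_1,\dots,X_n)$ with bounded gradient. Apply it to $g=X_if(s)$ and average over $i$:

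$$
\mathbb E[sf(s)]=\lambda\mathbb E[f(s)]+\frac{2\lambda}{n}\mathbb E[sf'(s)].
$$

Thus $n\Delta_n(t)=-2\lambda\mathbb E[sf'(s)]$, which is the exact formula in (6). The limit follows by bounded convergence, since $s\to\lambda$ almost surely.

Now set $b=1$ and $r=t/(1-t)$. Then $H_{\lambda,1}=4\lambda^2r^2(1+r)^2/(1+\lambda r^2)^3$, and

$$
\frac r2\,\partial_r\log H_{\lambda,1}=\frac{3}{1+\lambda r^2}-\frac{2+r}{1+r}.
\tag{7}
$$

The right side has the sign of $2+1/r-\lambda r(2+r)$. This expression decreases strictly in $r$, from $+\infty$ to $-\infty$, and also decreases strictly in $\lambda$. Its unique zero is therefore the unique maximizer, solves the stated cubic, and decreases strictly with $\lambda$.

The right side of (7) is itself strictly decreasing in $\lambda$. For $\lambda_1<\lambda_2$, the ratio $H_{\lambda_1,1}/H_{\lambda_2,1}$ is consequently strictly increasing along the path. It takes different values at $t_1$ and $t_2$, so the determinant is nonzero. □
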